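# Actor Objectives under Gradient Descent: An Exponential Gap between Forward and Reverse KL, and a Counterexample to the Cross-Entropy Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Many discrete-action actor-critic methods fit the actor to a target policy by gradient steps on a KL divergence. Their tabular analyses usually assume that this fit is exact. We count gradient steps instead, for the four objectives of Asad et al. (2025) without entropy regularization.

First, the forward KL with a sharply exponentiated target finds a near-optimal mixture policy in polynomially many steps. One stochastic gradient step per iteration suffices if the critic is a slow moving average. This holds in every tabular MDP, and for log-linear policies under a coverage assumption, up to the error of a linear critic.

Second, the other three objectives and discrete soft actor-critic need exponentially many gradient steps on one family of tabular MDPs. This holds for every number of inner steps and for exact, multi-step and slow critics, with constant hyper-parameters in the usual stable range.

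Third, the slow critic cannot be replaced by an exact one. We construct an MDP with at most three actions per state on which the single-step cross-entropy update, started from the uniform policy, fails to converge to the optimum for every non-summable sequence of step-sizes in $(0,1]$. This disproves a conjecture of Laroche and Tachet des Combes (2022).

## 1 Introduction

Actor-critic methods for discrete actions often update the policy in two stages. They reweight the current policy using the critic, and then fit the actor to this target by gradient descent on a KL divergence. Discrete soft actor-critic (DSAC; Christodoulou, 2019) and MDPO (Tomar et al., 2020) use the reverse KL. MPO (Abdolmaleki et al., 2018) and SPMA (Asad et al., 2024) use the forward KL.

Asad et al. (2025) arrange these choices into four off-policy objectives, pairing an exponential (NPG) or linear (SPMA) target with the forward (FKL) or reverse (RKL) divergence. On Atari they find that NPG-FKL performs best. They also find that, without entropy regularization, performance depends strongly on the number of gradient steps per iteration.

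Their convergence theory does not address either effect. It assumes an exact fit, and without entropy both divergences then return the target itself. Chan et al. (2022) compare the two divergences through one-step policy improvement, a criterion that favours the reverse KL. We therefore ask:

*Which actor objectives find a good policy in polynomial time when every gradient step is counted?*

We study this question without entropy regularization.

**Contribution 1:** NPG-FKL with a large target step-size needs polynomially many gradient steps (Theorem 2). With a slowly moving one-step critic, one stochastic gradient step per iteration is enough. The result covers all tabular MDPs. It also covers log-linear actors, given a replay distribution with good coverage and an accurate linear critic.

**Contribution 2:** NPG-RKL, DSAC, SPMA-RKL and SPMA-FKL need $2^L$ gradient steps on a tabular MDP whose size and horizon are polynomial in $L$ (Theorem 3). So does NPG-FKL with a small target step-size. The same MDP works for every number of inner steps and all constant hyper-parameters in the stable range. Thus two objectives with the same minimizer can differ exponentially in cost.

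**Contribution 3:** With a greedy target and one gradient step, NPG-FKL is the cross-entropy update of Laroche and Tachet des Combes (2022), who conjectured that it converges to an optimal policy. We show that with exact action values this is false (Theorem 4). One MDP defeats every non-summable step-size sequence in $(0,1]$, starting from the uniform policy. By Contribution 1, the same actor yields a near-optimal mixture policy on this MDP when its critic is slow.

## 2 Preliminaries

We consider a finite MDP $\langle\mathcal S,\mathcal A,P,r,\rho,\gamma\rangle$ with rewards in $[0,1]$ and at most $A\ge2$ actions per state. A policy $\pi$ has value functions $v^\pi,q^\pi$ and return $J(\pi)=\mathbb E_{s\sim\rho}v^\pi(s)$. Stars denote optimal quantities. The Bellman operators are
$$\mathcal T^\pi q=r+\gamma P\langle\pi,q\rangle,\qquad \mathcal Tq=r+\gamma P\max_a q .$$
The mixture $\bar\pi_K$ follows one of $\pi_1,\dots,\pi_K$, chosen uniformly at random. For a vector $f$, let $\operatorname{sp}f=\max f-\min f$.

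Policies are log-linear: $\pi_\theta(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle$ with $\|\phi(s,a)\|_2\le1$. States are replayed from a fixed distribution $\nu$. In the *tabular setting*, the features are one-hot, $\nu$ is uniform, and Bellman operators are applied exactly. We always start from $\theta_0=0$, the uniform policy.

## 3 Off-policy Actor-critic with Gradient Steps

We use the framework of Asad et al. (2025) with both entropy coefficients set to zero.

### 3.1 Policy Evaluation

In the tabular setting the critic is
$$q_0=q^{\pi_0},\qquad q_{t+1}=(1-\beta)\,q_t+\beta\,(\mathcal T^{\pi_{t+1}})^m q_t ,\tag{1}$$
where $m\in\{1,2,\dots,\infty\}$ and $\beta\in(0,1]$. Asad et al. (2025) analyze $\beta=1$. A small $\beta$ models a moving-average target network. The choice $\beta=1$, $m=\infty$ gives the exact critic $q_t=q^{\pi_t}$.

**Handling function approximation:** We take $m=1$ and $q_t=\langle w_t,\phi\rangle$, with $w_{t+1}=(1-\beta)w_t+\beta\hat w_t$. Here $\hat w_t$ is any, possibly random, fit to $\mathcal T^{\pi_{t+1}}q_t$.

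### 3.2 Policy Optimization

At each state, the target with step-size $\eta$ is
$$\pi_t^+\propto\pi_t\,e^{\eta q_t}\quad\text{(NPG)},\qquad\qquad \pi_t^+=\pi_t\,\big[1+\eta\,(q_t-\langle\pi_t,q_t\rangle)\big]\quad\text{(SPMA)}.$$
SPMA uses $\eta\le1-\gamma$, which makes its target a distribution in every MDP. For NPG-FKL we also allow $\eta=\infty$, meaning a point mass on a greedy action.

Starting from $\theta_t$, the actor takes $n$ gradient steps of size $\alpha_0$ on
$$\mathbb E_{s\sim\nu}\,\mathrm{KL}(\pi_t^+\,\|\,\pi_\theta)\quad\text{(FKL)}\qquad\text{or}\qquad \mathbb E_{s\sim\nu}\,\mathrm{KL}(\pi_\theta\,\|\,\pi_t^+)\quad\text{(RKL)}.$$
The result is $\theta_{t+1}$. In the tabular setting the states decouple, and each has step-size $\alpha=\alpha_0/|\mathcal S|$. DSAC is the limit of NPG-RKL as $\eta\to\infty$ with $\lambda=\alpha\eta$ fixed: it takes $n$ ascent steps of size $\lambda$ on $\langle\pi_\theta,q_t\rangle$.

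**Comparing the objectives:** The forward KL is $1$-smooth in the logits for every $\eta$. For action values in $[0,1]$, the reverse KL has smoothness of order $1+\eta$ along the inner loop. Its gradient at an action carries that action's probability as a factor, so an unlikely action recovers slowly. The forward gradient $\pi_\theta-\pi_t^+$ avoids this factor only when the target can be much larger than $\pi_t$. Among the four objectives, this happens only for NPG-FKL with large $\eta$.

## 4 Theoretical Guarantees

The upper bound uses two assumptions.

**Assumption 1 (Coverage).** Every state distribution $d$ reachable from $\rho$, at any time and under any non-stationary policy, satisfies $d\le C_\nu\,\nu$.

**Assumption 2 (Critic).** For some $W\ge1/(1-\gamma)$ and all $t$, we have $\|w_0\|_2,\|\hat w_t\|_2\le W$ and
$$\mathbb E\,\mathbb E_{s\sim\nu}\max_a\big|\langle\hat w_t,\phi(s,a)\rangle-(\mathcal T^{\pi_{t+1}}q_t)(s,a)\big|\le\epsilon_c .$$

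In the tabular setting with $m=1$, both hold automatically with $C_\nu=|\mathcal S|$, $W=\sqrt{|\mathcal S|A}/(1-\gamma)$ and $\epsilon_c=0$.

We first show that the actor only has to be nearly greedy on average over iterations.

**Theorem 1 (Generic reduction).** *Under Assumptions 1 and 2, for any sequence of policies,*
$$J^*-\mathbb E\,J(\bar\pi_K)\le\frac1{(1-\gamma)^2}\Big[\frac{4W}{\beta K}+3C_\nu G+2C_\nu\epsilon_c\Big],$$
*where $G=\frac1K\sum_{t=0}^{K-1}\mathbb E\,\mathbb E_{s\sim\nu}\big[\max_aq_t-\langle\pi_{t+1},q_t\rangle\big]$.*

For the forward KL, the actor's parameter is the running sum of its feature mismatches with the target. This sum grows only like $\sqrt K$, so the mismatches cancel when tested against a slowly changing critic. This bounds $G$ without requiring any single fit to be accurate.

**Theorem 2 (Sub-optimality of NPG-FKL).** *Under Assumptions 1 and 2, run NPG-FKL with $\alpha_0=1$ and $\eta\in[K^2,\infty]$, using either*

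1. *$n=1$ and $\beta=K^{-3/4}$, with the exact gradient or the gradient at one fresh state drawn from $\nu$; or*
2. *$n=K^2$ and $\beta=1$, with exact gradients.*

*Then*
$$J^*-\mathbb E\,J(\bar\pi_K)\le O\Big(\frac{C_\nu W\ln A}{(1-\gamma)^2K^{1/4}}\Big)+\frac{2C_\nu\epsilon_c}{(1-\gamma)^2}.$$

In particular, $\mathrm{poly}(|\mathcal S|,A,1/(1-\gamma),1/\epsilon)$ gradient steps give an $\epsilon$-optimal mixture in every tabular MDP. The next result shows that reversing the KL, or using a mild target, destroys this guarantee.

**Theorem 3 (Exponential lower bound).** *For every sufficiently large $L$ there is an MDP with $L+2$ states, $2L^{10}+1$ actions, $1-\gamma=L^{-20}$ and all values in $[0,1]$ for which the following holds. In the tabular setting, run one of these methods with exact gradients and constant hyper-parameters:*

- *NPG-RKL with any $\eta>0$ and $\alpha(1+\eta)\le1/2$;*
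- *DSAC with $\lambda\le1/2$;*
- *SPMA-RKL, SPMA-FKL or NPG-FKL with $\eta\le1-\gamma$ and $\alpha(1+\eta)\le1/2$.*

*Then, for every critic (1) and every $n\le2^L$,*
$$J^*-J(\pi_t)\ge1/3\qquad\text{for all }t<2^L .$$
*Hence, for every $n$, sub-optimality below $1/3$ requires at least $2^L$ gradient steps in total.*

The MDP is a chain in which each state has two nearly tied mediocre actions and one action that becomes good later. The event that makes this action good also breaks the tie. Logits sum to zero, so the loser's fall raises the winner, which pushes the good action's probability down further. Each state then waits at least twice as long as the previous one.

Finally, the single-step guarantee fails with an exact critic.

**Theorem 4 (The cross-entropy update need not converge).** *There is an MDP with at most three actions per state and a unique optimal policy for which the following holds. Let $\alpha_t\in(0,1]$ satisfy $\sum_t\alpha_t=\infty$. Start from $\theta_0=0$ and update every state by*
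$$\theta_{t+1}(s,a)=\theta_t(s,a)+\alpha_t\big(\mathbf 1\{a=a_t(s)\}-\pi_t(a|s)\big),\qquad a_t(s)\in\arg\max_aq^{\pi_t}(s,a),$$
*breaking ties arbitrarily. Then $\|v^*-v^{\pi_t}\|_\infty\ge1/4$ for all sufficiently large $t$.*

When the greedy action changes, the logit of the old favourite falls, and a third, bad action briefly gains probability. We amplify this into a large temporary loss of value, which changes the greedy action at the next state of a ring. The loss travels around the ring forever.

**Comparison to existing results:** Asad et al. (2025) prove polynomial rates for NPG and SPMA with exact fits and small constant $\eta$. Theorem 3 shows that gradient descent with a stable constant step cannot realize these rates at polynomial cost. Recent rates with one-step critics also use exact mirror steps (Chen et al., 2026). Fu et al. (2020) and Lin et al. (2026) handle parametric actors by regressing on logits, which is a different objective. The inexact analysis of SPMA (Asad et al., 2024) depends on the probability of the greedy action along the trajectory.

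Li et al. (2021) prove a doubly exponential lower bound for on-policy softmax policy gradient with three actions. Our chain, and its use of a near tie with zero-sum logits, follow their idea. Our bound is singly exponential and uses more actions, but it covers proximal objectives with any number of inner steps, uniform replay and bootstrapped critics.

Laroche and Tachet des Combes (2022) show that the cross-entropy update unlearns faster than policy gradient when the action values are prescribed. They also observe that one such update can lower the value, which is the starting point of Theorem 4. They prove convergence of a modified update under exact values, a unique optimal policy and non-summable steps. Our counterexample to the original update meets all three conditions.

Theorem 1 adapts standard error propagation (Munos and Szepesvári, 2008; Chen and Jiang, 2019). The norm bound behind Theorem 2 is the perceptron argument (Novikoff, 1962), used as in herding (Welling, 2009). Critics slower than the actor have been studied asymptotically by Neumann et al. (2018) and Bhatnagar et al. (2023).

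## 5 Conclusion and Future Work

Within the step-size ranges considered, NPG-FKL is the only one of the four objectives that can be tuned to use polynomially many gradient steps on every tabular MDP. Its single-step version works with a slow critic and can fail with an exact one.

The Atari experiments of Asad et al. (2025) also rank NPG-FKL first. They use neural networks, Adam and $\eta\le1$, so our theorems do not apply to them directly. Open directions include (i) entropy regularization, (ii) adaptive optimizers and time-varying hyper-parameters in Theorem 3, (iii) intermediate values of $\eta$ for NPG-FKL, and (iv) improving the rate in Theorem 2.

# Supplementary Material

## Organization of the Appendix

Appendix A writes the four tabular updates in a common form. Appendix B proves Theorems 1–4, and its notation is local to each subsection. Appendix C contains the helper lemmas for Theorem 3.

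## A Actor Objective Instantiations

Fix a state and an iteration $t$, let $\eta<\infty$, and write $q=q_t(s,\cdot)$. Define
$$\tilde q=q\quad\text{(NPG)},\qquad\tilde q=\tfrac1\eta\ln\big(1+\eta(q-\langle\pi_t,q\rangle)\big)\quad\text{(SPMA)}.$$
For an inner iterate $\theta$ with policy $\pi$, define the residual
$$f=\tilde q-(\theta-\theta_t)/\eta .$$
Then $\pi_t^+/\pi\propto e^{\eta f}$. Let $g=f$ for RKL and $g=\pi_t^+/(\eta\pi)$ for FKL, and put $\bar g=\langle\pi,g\rangle$. Differentiating either divergence gives the inner step
$$\theta_i'=\theta_i+\lambda\,\pi_i\,(g_i-\bar g),\qquad\lambda=\alpha\eta .\tag{2}$$
The increments sum to zero, so $\sum_i\theta_i=0$ at all times.

## B Theoretical Results

### B.1 Proof of Theorem 1

Let $\|f\|_\star=\sup_d\mathbb E_{s\sim d}\max_a|f(s,a)|$, where $d$ ranges over reachable state distributions. Taking one more step from a reachable distribution, with any choice of actions, gives a reachable distribution. Hence $\mathcal T$ is a $\gamma$-contraction in $\|\cdot\|_\star$, and $\|Ph\|_\star\le C_\nu\mathbb E_\nu|h|$ for every function $h$ on states.

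Let $G_t=\max_aq_t-\langle\pi_{t+1},q_t\rangle\ge0$, so that $\mathcal T^{\pi_{t+1}}q_t=\mathcal Tq_t-\gamma PG_t$. Put $b_t=\mathbb E\|q_t-q^*\|_\star$. The critic update gives
$$b_{t+1}\le\big(1-\beta(1-\gamma)\big)b_t+\beta C_\nu\big(\mathbb E\,\mathbb E_\nu G_t+\epsilon_c\big).$$
Summing over $t$ and using $b_0\le2W$,
$$\frac1K\sum_{t<K}b_t\le\frac{2W}{\beta(1-\gamma)K}+\frac{C_\nu(G+\epsilon_c)}{1-\gamma}.$$

The performance difference identity (Kakade and Langford, 2002) states that
$$(1-\gamma)\big(J^*-J(\pi)\big)=\mathbb E_{s\sim d^\pi}\big[\max_aq^*-\langle\pi,q^*\rangle\big],$$
where the discounted occupancy $d^\pi$ is a mixture of reachable distributions. For $\pi=\pi_{t+1}$, the right side is at most $2\|q_t-q^*\|_\star+C_\nu\mathbb E_\nu G_t$. Averaging over $t$ proves the theorem. ∎

### B.2 Proof of Theorem 2

**The parameter grows slowly.** Each step adds to $\theta$ an average $\xi$, over states, of the vectors $\sum_a(\pi_t^+-\pi_\theta)(a|s)\,\phi(s,a)$. Thus $\|\xi\|_2\le2$.

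For logits $z$ with softmax $\pi$, the quantity $\max z-\langle\pi,z\rangle$ is at most the entropy of $\pi$. Hence $\langle\theta,\xi\rangle\le\ln A$. During the first $M$ gradient steps we therefore have, on every sample path,
$$\|\theta\|_2\le R:=\sqrt{M(4+2\ln A)},\qquad-\ln\pi_\theta(a|s)\le\ln A+2R .$$

**The target is nearly greedy.** The target maximizes $\langle\pi,q_t\rangle-\mathrm{KL}(\pi\|\pi_t)/\eta$. Comparing it with a point mass on a greedy action gives
$$\max_aq_t-\langle\pi_t^+,q_t\rangle\le(\ln A+2R)/\eta .\tag{3}$$

**Case 1.** Take $M=K+1$, adding one actor step for the analysis. Given the past,
$$\mathbb E\langle w_t,\theta_{t+1}-\theta_t\rangle=\mathbb E_\nu\langle\pi_t^+-\pi_t,q_t\rangle .$$
Since $\|w_{t+1}-w_t\|_2\le2\beta W$, summation by parts gives
$$\sum_{t=1}^K\langle w_t,\theta_{t+1}-\theta_t\rangle\le2RW+2\beta KRW .$$
Also $G_t\le\max_aq_{t+1}-\langle\pi_{t+1},q_{t+1}\rangle+4\beta W$. Combining these facts with (3),
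$$G\le\frac{\ln A+2R}\eta+\frac{2RW}K+2\beta RW+4\beta W=O\big(WK^{-1/4}\ln A\big).$$

**Case 2.** Take $M=K^3$. Up to a constant, the loss is the cross-entropy $\ell(\theta)=-\mathbb E_\nu\langle\pi_t^+,\ln\pi_\theta\rangle$. It is nonnegative, convex and $1$-smooth, and $\ell(\theta_t)\le\ln A+2R$.

Each unit step lowers $\ell$ by at least $\|\nabla\ell\|_2^2/2$. It also multiplies the gradient by $I-H$, where $0\preceq H\preceq I$ is an averaged Hessian, so the gradient norm never increases. Therefore
$$\mathbb E_\nu\langle\pi_t^+-\pi_{t+1},q_t\rangle=-\langle w_t,\nabla\ell(\theta_{t+1})\rangle\le W\sqrt{2(\ln A+2R)/n}.$$
With (3), this again gives $G=O(WK^{-1/4}\ln A)$. Theorem 1 completes both cases. ∎

### B.3 Proof of Theorem 3

We may assume $\eta<\infty$. The conclusion is a closed condition on finitely many iterates, so it passes to DSAC by continuity. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $o(1)$ refers to $L\to\infty$, uniformly in the hyper-parameters.

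#### B.3.1 The MDP

Set
$$\Delta=\tfrac1{16L},\qquad\mu=L^{-4},\qquad\kappa=L^{-5},\qquad\delta=2\kappa\mu,\qquad k=L^{10}.$$
The states are $0,\dots,L$ and an absorbing state with reward zero. The initial state is $L$. The actions are $\mathsf a$, $k$ copies of $\mathsf b$, and $k$ copies of $\mathsf c$. Any probability not assigned below goes to the absorbing state.

- At state $0$, action $\mathsf a$ pays $1-\gamma$ and stays. All other actions pay $1/2$.
- At state $i\ge1$, action $\mathsf a$ pays $0$ and moves to $i-1$ with probability $(1-2\Delta)/\gamma$. Action $\mathsf b$ pays $\frac12+\delta-\frac\kappa2$ and moves to $i-1$ with probability $\kappa/\gamma$. Action $\mathsf c$ pays $1/2$.

All values lie in $[0,1]$. Always playing $\mathsf a$ gives $J^*\ge(1-2\Delta)^L\ge7/8$. Copies of an action always share a logit, and $\pi_{\mathsf b},\pi_{\mathsf c}$ denote the probabilities of single copies.

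By Lemma 4, $q_t=r+\gamma Pv_t$ with $v^{\pi_0}\le v_t\le v^{\pi_t}$. At state $i\ge1$, writing $u=v_t(i-1)-\frac12$,
$$q_{\mathsf a}=\tfrac12-\Delta+(1-2\Delta)u,\qquad q_{\mathsf b}=\tfrac12+\delta+\kappa u,\qquad q_{\mathsf c}=\tfrac12 .\tag{4}$$

Call state $i$ *asleep* at iteration $t$ if $|v^{\pi_t}(i)-\frac12|\le\mu$. A state $i\ge1$ is asleep whenever $\theta_{\mathsf a}\le\theta_{\mathsf c}$, because then $\pi_{\mathsf a}\le1/k$, and $1/k+\delta+\kappa\le\mu$. At state $0$,
$$v^\pi(0)-\tfrac12=\frac{(1-\gamma)\pi_{\mathsf a}}{2(1-\gamma\pi_{\mathsf a})}.$$
So whenever $\pi_{\mathsf a}\le1/2$ there, state $0$ is asleep and $\operatorname{sp}q_t(0,\cdot)\le1-\gamma$.

All of the states $0,\dots,L$ are asleep initially. Hence in (4) we always have $u\ge-\mu$, and $u\le\mu$ whenever state $i-1$ is asleep.

#### B.3.2 The initial delay

Let $T_0=\lceil L^{19}/\min(\eta,\lambda n)\rceil$. By (2) and Lemma 1, one iteration moves each logit by at most $2\min(\eta,\lambda n)\operatorname{sp}q$. By induction on $t<T_0$, the logits of state $0$ stay within $2(1-\gamma)L^{19}\le1$ of zero, and $\pi_{\mathsf a}\le1/2$. Thus state $0$ is asleep for all $t<T_0$.

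#### B.3.3 The delay doubles

**Claim.** *Let $T_0\le T\le2^{L-1}T_0$. If state $i-1$ is asleep for all $t<T$, then state $i$ is asleep for all $t<2T$.*

Applying the claim $L$ times gives $J(\pi_t)\le\frac12+\mu$ for $t<2^LT_0$, which proves the theorem.

To prove the claim, work at state $i$ and let $D=q_{\mathsf b}-q_{\mathsf c}$. By (4), we always have $\delta/2\le D\le\kappa$. For $t<T$ we also have $D\le3\delta/2$ and $q_{\mathsf c}-q_{\mathsf a}\ge\Delta/2$. By Lemma 2, $\theta_{\mathsf c}\le\theta_{\mathsf b}$ always, and $\theta_{\mathsf a}\le\theta_{\mathsf c}$ throughout the first $T$ iterations.

Consider the inner steps of the first $2T$ iterations, stopping after the first step that produces $\theta_{\mathsf a}>\theta_{\mathsf c}$. We will show that there is no such step. Every step considered starts from $\pi_{\mathsf a}\le\pi_{\mathsf c}\le\pi_{\mathsf b}\le1/k$.

**Step 1: sizes of the logits.** Let $h=\lambda n/k$. The choice of $T_0$ gives $\delta hT\ge1$. Since $\lambda,\alpha\le\frac12$ and $n\le2^L$, we also have $hT\le4^L\,\mathrm{poly}(L)$.

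Let $Z=\sum_je^{\theta_j}$. The logits sum to zero, so $Z\ge k$. By (2) and Lemma 1, $|\theta_j'-\theta_j|\le2\lambda\pi_j\le1$, and therefore
$$|e^{-\theta_j'}-e^{-\theta_j}|\le4\lambda/Z .\tag{5}$$
Thus $e^{-\theta_j}\le1+8hT$, and every logit is at least $-2L$.

Put $y=\theta_{\mathsf b}-\theta_{\mathsf c}$. The zero sum gives $\theta_{\mathsf c}=-y/2-\theta_{\mathsf a}/(2k)=-y/2+o(1)$. Consequently
$$0\le y\le5L,\qquad Z\asymp ke^{y/2},\qquad\pi_{\mathsf c}\asymp e^{-y}/k .\tag{6}$$

**Step 2: the gap between $\mathsf b$ and $\mathsf c$.** Expanding (2),
$$y'-y=\lambda\pi_{\mathsf c}\big(1+k\pi_{\mathsf b}-k\pi_{\mathsf c}\big)(g_{\mathsf b}-g_{\mathsf c})+\lambda\pi_{\mathsf a}(\pi_{\mathsf b}-\pi_{\mathsf c})(g_{\mathsf b}-g_{\mathsf a}).$$
Let $\varphi=f_{\mathsf b}-f_{\mathsf c}$. By Lemma 1,
$$y'-y=\lambda\pi_{\mathsf c}\,\chi\,(\varphi+\xi)\qquad\text{for some }\chi\in[\tfrac12,3]\text{ and }|\xi|\le4/k\le D/10 .$$
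Since $\varphi'-\varphi=-(y'-y)/\eta$, the new value $\varphi'$ is a convex combination of $\varphi$ and $-\xi$.

Each iteration starts with $\varphi=\tilde D:=\tilde q_{\mathsf b}-\tilde q_{\mathsf c}=(1+o(1))D$. Within the iteration, $\varphi$ therefore stays in $[-D/10,\tilde D]$, and
$$y-y_t=\eta(\tilde D-\varphi)\ge0 .$$

Call the iteration *saturated* if $\varphi$ reaches $D/2$ or below. It then stays there, so $y$ gains at least $\eta\delta/5$. By (6), the number of saturated iterations is at most
$$N_0=25L/(\eta\delta)\lesssim L^{-9}T .$$
Again by (6), every step satisfies $e^{y'}-e^y\lesssim\lambda D/k$, and every step of an unsaturated iteration satisfies
$$e^{y'}-e^y\gtrsim\lambda D/k .\tag{7}$$
It follows that
$$e^y\lesssim\delta hT\ \text{ in iterations }t<T,\qquad\delta hT\lesssim e^y\lesssim\kappa hT\ \text{ in iterations }T\le t<2T .\tag{8}$$

**Step 3: action $\mathsf a$ sinks during the first $T$ iterations.** Let $x=e^{-\theta_{\mathsf a}}$. In any iteration in which $\mathsf a$ is the worst action, Lemma 1 gives $f_{\mathsf a}\ge\tilde q_{\mathsf a}$. So $x$ never falls below its value at the start of that iteration.

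The point $f^\circ$ of Lemma 1 equals $\tilde q_{\mathsf c}+O(\kappa)$. Indeed, $|\bar g-g_{\mathsf c}|\lesssim|\varphi|+\pi_{\mathsf a}\lesssim\kappa$, and the zero sum gives
$$f_{\mathsf c}-\tilde q_{\mathsf c}=\frac{\tilde D-\varphi}2+\frac{\tilde q_{\mathsf a}-f_{\mathsf a}}{2k}=O(\kappa).$$
For $t<T$ we thus have $f^\circ\ge\tilde q_{\mathsf a}+\Delta/4$.

If $f_{\mathsf a}$ reaches $\tilde q_{\mathsf a}+\Delta/8$ in such an iteration, it stays at least that large, and $\theta_{\mathsf a}$ falls by at least $\eta\Delta/8$. Since $\theta_{\mathsf a}\ge-2L$, this happens in at most $16L/(\eta\Delta)\le N_0$ iterations.

In every other iteration $t<T$, each step has $\bar g-g_{\mathsf a}\gtrsim\Delta$, so $x'-x\gtrsim\lambda\Delta/Z$. By (6) and (8),
$$x_T\gtrsim\frac{\Delta hT}{\sqrt{\delta hT}}=\Delta\sqrt{hT/\delta}.\tag{9}$$

**Step 4: it cannot recover in $T$ more iterations.** If $u\le\Delta/2$, then $\mathsf a$ is still the worst action, and $x$ does not fall below its value at the start of the iteration. Call the remaining iterations *late*. In them $D\ge\kappa\Delta/2$, and by (5) and (6) each step lowers $x$ by $O(\lambda e^{-y/2}/k)$.

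By (8) and (9), the saturated late iterations lower $x$ in total by
$$O\big(N_0h/\sqrt{\delta hT}\big)=O\big(N_0/(\Delta T)\big)\,x_T=o(x_T).$$

By (7), the $j$-th step among the unsaturated late iterations has $e^y\gtrsim j\lambda\kappa\Delta/k$. There are at most $nT$ such steps, so together they lower $x$ by at most a constant times
$$\frac\lambda k\sum_{j\le nT}\Big(\frac{j\lambda\kappa\Delta}k\Big)^{-1/2}\lesssim\sqrt{\frac{hT}{\kappa\Delta}}\lesssim\sqrt{\frac{\delta}{\kappa\Delta^3}}\;x_T=O(L^{-1/2})\,x_T .$$

Hence $e^{-\theta_{\mathsf a}}\ge x_T/2$ after every step considered. On the other hand, $e^{-\theta_{\mathsf c}}\lesssim\sqrt{\kappa hT}=o(x_T)$ by (8) and (9). So no step produces $\theta_{\mathsf a}>\theta_{\mathsf c}$, and the claim follows. ∎

### B.4 Proof of Theorem 4

#### B.4.1 The MDP

We describe an episodic problem in which every action terminates with positive probability, and a cost in $[0,1]$ is paid on termination. To obtain a discounted MDP, let $\gamma<1$ be the largest continuation probability. Divide the transition probabilities by $\gamma$, and send the remaining mass to an absorbing state with one action and reward zero. Set $r(s,a)=\mathbb E[(1-\text{cost})\mathbf 1\{\text{terminate}\}]$.

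Values are then one minus expected costs, so greedy actions minimize cost. We use the same letter for a state and its expected cost under the current policy.

Let $\varepsilon=10^{-7}$, let $N$ be a sufficiently large integer, and put $\ell=\ln N$. There are stages $0,1,\dots,N$. Stage $0$ is the *starter*, and stages $1,\dots,N$ form a *ring*. Each stage has two states $X$ and $Y$. There is also one *clock* state $U$.

| State | Action | Effect |
|---|---|---|
| $X$ | $\mathsf a$ | Stay with probability $1-N^{-0.9}$; otherwise play lottery $C_{\mathsf a}$. |
| $X$ | $\mathsf b$ | Stay with probability $1-N^{-0.9}$; otherwise play lottery $C_{\mathsf b}$. |
| $X$ | $\mathsf c$ | Terminate at cost $1$ with probability $\varepsilon$; otherwise move to $Y$. |
| $Y$ | $\mathsf e$ | Terminate at cost $\varepsilon$. |
| $Y$ | $\mathsf r$ | Move to $X$ with probability $(1-\varepsilon)N^{-0.6}$; terminate at cost $\varepsilon$ with probability $\varepsilon N^{-0.6}$; otherwise stay. |
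| $U$ | $\mathsf e$ | Terminate at cost $1$. |
| $U$ | $\mathsf r$ | Terminate at cost $0$ with probability $1/N$; otherwise stay. |

The *successors* of a ring stage are the next twelve stages around the ring. The *predecessor* of stage $j\ge2$ is $j-1$. Stage $1$ has two predecessors, $N$ and $0$. For a ring stage, let $I$ be the average of $X$ over its successors, and let $B$ be the sum of $X$ over its predecessors. The lotteries have expected costs
$$\text{ring:}\quad C_{\mathsf a}=200\varepsilon I+\tfrac\varepsilon4B,\quad C_{\mathsf b}=200\varepsilon I+\tfrac\varepsilon{32};\qquad\quad\text{starter:}\quad C_{\mathsf a}=\tfrac\varepsilon8,\quad C_{\mathsf b}=\tfrac\varepsilon4U .$$
Here the coefficient of a state is the probability of moving there. A constant term is the probability of terminating at cost $1$. The remaining mass terminates at cost $0$.

The unique optimal policy plays $\mathsf a$ in the ring, $\mathsf b$ in the starter, and $\mathsf r$ at every $Y$ and at $U$. It gives every $X$ cost zero. It therefore suffices to show that, at all late times, some $X$ is at least $1/4$.

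#### B.4.2 Which actions are greedy

For a stage, define
$$z=N^{0.9}\frac{\pi_{\mathsf c}}{1-\pi_{\mathsf c}},\qquad y=N^{0.6}\frac{\pi_{\mathsf e}}{\pi_{\mathsf r}},\qquad w=1-\frac{(1-\varepsilon)^2}{1+y},\qquad C_{\mathsf c}=\varepsilon+\frac{\varepsilon(1-\varepsilon)}w .$$
The Bellman equation at $Y$ gives $Y-\varepsilon=(1-\varepsilon)(X-\varepsilon)/(1+y)$. So $\mathsf r$ is greedy if $X<\varepsilon$, and $\mathsf e$ is greedy if $X>\varepsilon$.

At $X$, the costs of the three actions exceed $X$ by
$$N^{-0.9}(C_{\mathsf a}-X),\qquad N^{-0.9}(C_{\mathsf b}-X),\qquad w(C_{\mathsf c}-X).$$
These average to zero under $\pi$. Writing $\bar C$ for the $\pi$-weighted mean of $C_{\mathsf a}$ and $C_{\mathsf b}$, we get
$$X=\frac{\bar C+zwC_{\mathsf c}}{1+zw},\qquad X-\varepsilon=\frac{\bar C-\varepsilon+z\varepsilon(1-\varepsilon)}{1+zw}.\tag{10}$$
We also have
$$\max\Big(\varepsilon,\frac y{1+y}\Big)\le w\le2\varepsilon+y,\qquad\varepsilon\le wC_{\mathsf c}\le2\varepsilon,\qquad C_{\mathsf a},C_{\mathsf b}\le201\varepsilon .$$
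Since $X$ is a weighted mean of the three $C$'s and $w\ge N^{-0.9}$, action $\mathsf c$ is the unique greedy action if $C_{\mathsf c}<\min(C_{\mathsf a},C_{\mathsf b})$. It is not greedy if $C_{\mathsf c}>\max(C_{\mathsf a},C_{\mathsf b})$.

Call a stage *quiet* if $z\le1000$ or $y\ge1/1000$. Call it *loud* if $z\ge1/\varepsilon$ and $y\le\varepsilon$. Its *input is off* if all its successors are quiet, and *on* if one of them is loud. The starter's input is always off. We will use five facts.

- **(F1)** A quiet stage has $X\le201\varepsilon+2\varepsilon\min(z,1/w)\le2300\varepsilon$. A loud stage has $X\ge z\varepsilon/(1+3z\varepsilon)\ge1/4$.
- **(F2)** In the ring, $\mathsf b$ is not greedy if all predecessors are quiet, and $\mathsf a$ is not greedy if one is loud. This follows from (F1) and $C_{\mathsf a}-C_{\mathsf b}=\frac\varepsilon4(B-\frac18)$.
- **(F3)** If $y<1/1000$, then $C_{\mathsf c}>201\varepsilon$, so $\mathsf c$ is not greedy. If $z>2$, then $\mathsf e$ is greedy, by (10).
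- **(F4)** If the input is off, then $C_{\mathsf a},C_{\mathsf b}\le3\varepsilon/4$. So $\mathsf c$ is not greedy, and $\mathsf r$ is greedy when $z\le1/4$.
- **(F5)** If the input is on, then $C_{\mathsf a},C_{\mathsf b}\ge4\varepsilon$, so $\mathsf e$ is greedy. If also $y\ge1$, then $C_{\mathsf c}\le3\varepsilon$, so $\mathsf c$ is greedy.

#### B.4.3 How the odds move

The *time* of iteration $t$ is $\sum_{t'<t}\alpha_{t'}$, and rates are measured per unit of time. Consecutive times differ by at most $1$, so rounding to an iteration causes only $O(1)$ errors. All hidden constants are independent of $N$ and of the step-sizes.

For two actions $x,x'$ at a state, $\ln(\pi_x/\pi_{x'})$ changes at rate
$$\mathbf 1\{x\text{ chosen}\}-\mathbf 1\{x'\text{ chosen}\}-\pi_x+\pi_{x'},\tag{11}$$
which is at most $2$ in absolute value. This has three consequences.

**(O1)** If neither action is chosen, their log-odds move toward zero without changing sign. This is because $\alpha_t\le1$ and $|\pi_x-\pi_{x'}|\le|\ln(\pi_x/\pi_{x'})|$.

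**(O2)** Suppose $x$ is chosen and $x'$ is the most likely other action, and let $R=\pi_x/\pi_{x'}$. Then $\ln R$ grows at a rate between $2/(R+2)$ and $3/(R+1)$. So $R$ grows at rate $O(1)$, needs time $O(\ell)$ to rise from $N^{-O(1)}$ to $1$, and afterwards grows at rate at least $2/3$.

**(O3)** If a stage is quiet, has $\pi_{\mathsf b}\le\pi_{\mathsf c}$, and $\mathsf b$ is not chosen, then both properties hold after the step.

To prove (O3), note that the inequality persists by (O1) and (11). Suppose that after the step $z>1000$ and $y<1/1000$. Before the step $z>1000/e^2>2$, so $\mathsf e$ was chosen and $y$ increased. Thus $y<1/1000$ before the step, so $\mathsf c$ was not chosen, and $\mathsf a$ was. By (11), neither $\pi_{\mathsf a}/\pi_{\mathsf c}$ nor $\pi_{\mathsf b}/\pi_{\mathsf c}$ decreased, so $z$ did not increase. The stage was therefore not quiet before the step, a contradiction.

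#### B.4.4 The travelling loss

At the clock, $\mathsf r$ is always greedy and $U=1/(1+R/N)$ with $R=\pi_{\mathsf r}/\pi_{\mathsf e}$. By (O2), $U$ decreases strictly and first becomes at most $1/2$ at a time $s_0=\Theta(N)$. In the starter, $\mathsf b$ is not greedy before $s_0$, and it is the unique greedy action after $s_0$.

We now number the *firings*. Firing $0$ belongs to the starter. Firing $i\ge1$ belongs to the ring stage congruent to $i$ modulo $N$. Given $s_i$, let $s_{i+1}$ be the first later time at which the stage of firing $i$ is not quiet. We prove three statements:

- **(a)** $0.09\ell\le s_{i+1}-s_i\le0.12\ell$.
- **(b)** The stage of firing $i$ is loud throughout $[s_{i+1}+0.01\ell,\ s_{i+1}+0.19\ell]$.
- **(c)** Each stage is quiet outside the intervals $[s_{i+1},\ s_{i+1}+0.21\ell]$ of its own firings.

Call a stage *reset* if $\mathsf c$ is a most likely action and $y\ge1$. Every stage is reset at time $0$. We also prove:

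- **(d)** For $i\ge1$, the stage of firing $i$ is reset at time $s_{i+1}+1.2\ell$.

The proof is by induction on time. Each update depends only on the current policy, and the steps below use these statements only at earlier times.

**Step 1: the stage at time $s_i$.** We show that the stage of firing $i$ is quiet at time $s_i$, and that
$$\pi_{\mathsf b}\le\pi_{\mathsf c},\qquad N\lesssim\frac{\pi_{\mathsf a}}{\pi_{\mathsf c}}\lesssim N\ell,\qquad N\lesssim\frac{\pi_{\mathsf r}}{\pi_{\mathsf e}}\lesssim N\ell .\tag{12}$$
Let $s^-$ be the reset time given by (d) for its previous firing, or $0$ if there was none. By (a), $s_i-s^-=O(N\ell)$.

On $[s^-,s_i)$, action $\mathsf b$ is not greedy. For a ring stage this follows from (c) and (F2). By (O3), the stage stays quiet with $\pi_{\mathsf b}\le\pi_{\mathsf c}$. At $s^-$ the two ratios in (12) are at most $1$ and $N^{0.6}$, so (O2) gives their upper bounds.

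At $s^-$ both ratios are also at least $N^{-O(1)}$. Indeed, either $s^-=0$, or (12) held for the previous firing only $O(\ell)$ time earlier.

By (a) and (c), the input is off on $[s^-,s_{i+1}]$ except for a total time $O(\ell)$. Moreover, it is off on an interval of length $\Omega(N)$ ending at $s_i$, and it remains off until $s_{i+1}$. This is because $s_0=\Theta(N)$ and every earlier firing of a successor has index at most $i-N+12$.

Action $\mathsf c$ is thus chosen for total time $O(\ell)$, which keeps $\pi_{\mathsf a}/\pi_{\mathsf c}\ge N^{-O(1)}$. By (O2), $\pi_{\mathsf e}/\pi_{\mathsf r}$ stays at most $N^{O(1)}$. On the final interval of length $\Omega(N)$, action $\mathsf a$ is chosen. By (O2), $z\le1/4$ after time $O(N^{0.9})$, and from then on $\mathsf r$ is chosen, by (F4). Applying (O2) to both ratios gives the lower bounds in (12).

**Step 2: the stage fires.** By (12), at time $s_i$,
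$$\ln z=-0.1\ell+O(\ln\ell),\qquad\ln y=-0.4\ell+O(\ln\ell).$$
Log-odds move at rate at most $2$, so $\pi_{\mathsf b},\pi_{\mathsf c},\pi_{\mathsf e}\le N^{-0.3}$ until $s_i+0.34\ell$. Throughout this period, up to a total error $o(1)$, (11) gives these rates:

- $\ln z$ grows at rate $0$, $1$ or $2$ when $\mathsf a$, $\mathsf b$ or $\mathsf c$ is chosen, respectively.
- $\ln y$ grows at rate $0$ or $2$ when $\mathsf r$ or $\mathsf e$ is chosen, respectively.

In particular, $y<1/1000$ until $s_i+0.19\ell$, so $\mathsf c$ is not chosen before then. On $[s_i+0.01\ell,\,s_i+0.19\ell]$, action $\mathsf b$ is chosen. For a ring stage this follows from (F2) and (b) for firing $i-1$.

Consequently $z$ crosses the range $[1/4,\,2/\varepsilon]$ in time $O(1)$. The crossing occurs between $s_i+0.1\ell-O(\ln\ell)$ and $s_i+0.11\ell+O(\ln\ell)$, and it contains $s_{i+1}$. This proves (a).

Before the crossing, the input is off, so $\mathsf r$ is chosen by (F4). Hence $\ln y=-0.4\ell+O(\ln\ell)$ still holds at $s_{i+1}$. After the crossing, $z\ge1/\varepsilon$ until $s_i+0.34\ell\ge s_{i+1}+0.22\ell$. By (F3), $\mathsf e$ is chosen and $\ln y$ grows at rate $2$. This proves (b), and shows that $y\ge1$ and $z\ge1$ at time $s_{i+1}+0.21\ell$.

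**Step 3: a ring stage resets.** By (a) and (b), the loud intervals of firings $i+1,\dots,i+12$ cover $[s_{i+1}+0.13\ell,\ s_{i+1}+1.27\ell]$. The input is on throughout this interval. From $s_{i+1}+0.21\ell$ to its end, (F5) shows that $\mathsf e$ and $\mathsf c$ are chosen. So $y$ stays at least $1$, and the stage is quiet.

At time $s_{i+1}+0.21\ell$ we have $z\ge1$, so $\ln(\pi_{\mathsf a}/\pi_{\mathsf c})$ and $\ln(\pi_{\mathsf b}/\pi_{\mathsf c})$ are at most $0.9\ell$. By (11), both decrease, at rate at least $1$ while positive. This proves (d). From then on, (O3) keeps the stage quiet until its next firing, as in Step 1. This proves (c) for the ring.

**Step 4: the starter stays quiet.** In the starter, $\mathsf b$ is chosen at all times after $s_0$. By Step 2, at time $s_1+0.21\ell$ we have $y\ge1$ and $\pi_{\mathsf a}/\pi_{\mathsf c}\le N^{0.7}$. The second bound persists by (O1).

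By (F3), $y$ increases as long as $z>2$. If $z\le2$ at some time, then
$$\pi_{\mathsf b}/\pi_{\mathsf c}\ge N^{0.9}/2-N^{0.7}\ge N^{0.9}/3 .$$
This ratio only increases, so $z\le3$ from then on. This proves (c) for the starter.

By (a) and (b), the loud intervals cover $[s_1+0.01\ell,\infty)$. Since $\sum_t\alpha_t=\infty$, every sufficiently late iteration lies in this range. By (F1), some state then has sub-optimality at least $1/4$. ∎

## C Helper Lemmas

We use the notation of Appendix A under the hypotheses of Theorem 3. Lemmas 1–3 concern one iteration at one state, with $q\in[0,1]^A$. For NPG-RKL, every factor $1+o(1)$ in Lemma 1 equals $1$. For the other objectives, $\eta\le L^{-20}$.

**Lemma 1 (Range).** *We have $\tilde q_i-\tilde q_j=(1+o(1))(q_i-q_j)$. At each inner step there is a point $f^\circ\in[\min f,\max f]$ such that*
$$g_i-g_j=(1+o(1))(f_i-f_j),\qquad g_i-\bar g=(1+o(1))(f_i-f^\circ).$$
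*The step moves each $f_i$ toward $f^\circ$ without passing it. In particular, $f$ stays in $[\min\tilde q,\max\tilde q]^A$, and $\operatorname{sp}f,\operatorname{sp}g\le2\operatorname{sp}q$.*

*Proof.* The first statement follows from the mean value theorem. For the rest, use induction on the inner steps, so that $\operatorname{sp}f\le2$.

For RKL, take $f^\circ=\bar g$. For FKL, let $\omega=\ln(\pi_t^+/\pi)$. It differs from $\eta f$ by a constant and satisfies $\min\omega\le0\le\max\omega$, so $\|\omega\|_\infty\le2\eta$. Thus $g_i=e^{\omega_i}/\eta$ is an increasing function of $f_i$ with slope $1+o(1)$. Let $f^\circ$ be the preimage of $\bar g$ under this function.

In both cases, $f_i'=f_i-\alpha\pi_i(g_i-\bar g)$ with $\alpha\le1/2$, which gives the claim. ∎

**Lemma 2 (Order).** *If $q_i\ge q_j$ and $\theta_{t,i}\ge\theta_{t,j}$, then $\theta_i\ge\theta_j$ throughout the iteration.*

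*Proof.* Suppose $\xi=\theta_i-\theta_j\ge0$ before a step. Then $f_i-f_j\ge-\xi/\eta$ and $0\le\pi_i-\pi_j\le\xi$. By (2) and Lemma 1,
$$\xi'-\xi=\lambda\big[\pi_j(g_i-g_j)+(\pi_i-\pi_j)(g_i-\bar g)\big]\ge-2\alpha(1+\eta)\,\xi\ge-\xi .\qquad∎$$

**Lemma 3 (Improvement).** *We have $\langle\pi_{t+1},q\rangle\ge\langle\pi_t,q\rangle$.*

*Proof.* In a direction $d$, the second derivative of the forward KL is $\operatorname{Var}_\pi(d)$. That of the reverse KL is
$$\operatorname{Var}_\pi(d)-\eta\,\mathbb E_\pi\big[(d-\mathbb E_\pi d)^2(f-\mathbb E_\pi f)\big].$$
By Lemma 1 and convexity of the span, both are at most $(1+2\eta)\|d\|_2^2$ along each step. Since $\alpha\le1/(1+2\eta)$, NPG-RKL never increases its divergence.

Now suppose $\eta\le L^{-20}$. With $F=\operatorname{diag}(\pi)-\pi\pi^\top$ and $\omega=\ln(\pi_t^+/\pi)$, the negative gradients of the two divergences are $F\omega$ and $Fe^\omega$. The function $e^x-x$ is $3\eta$-Lipschitz on $[-2\eta,2\eta]$, and $\|Fh\|_1=\mathbb E_\pi|h-\mathbb E_\pi h|$. Therefore
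$$\|Fe^\omega-F\omega\|_2\le6\eta\|F\omega\|_1\le6\eta\sqrt A\,\|F\omega\|_2=o(1)\|F\omega\|_2 .$$
So a step of size $\alpha\le1/2$ along either negative gradient increases neither divergence.

For the NPG target, the reverse KL has not increased over the iteration. This says that
$$\langle\pi_{t+1}-\pi_t,q\rangle\ge\mathrm{KL}(\pi_{t+1}\|\pi_t)/\eta\ge0 .$$
For the SPMA target, the forward KL has not increased. Using $\ln x\le x-1$,
$$0\le\Big\langle\pi_t^+,\ln\frac{\pi_{t+1}}{\pi_t}\Big\rangle\le\Big\langle\pi_t^+,\frac{\pi_{t+1}}{\pi_t}-1\Big\rangle=\eta\,\langle\pi_{t+1}-\pi_t,q\rangle .\qquad∎$$

The last lemma is the usual monotonicity argument for modified policy iteration (Puterman and Shin, 1978).

**Lemma 4 (Critic).** *On the MDP of Theorem 3, $q_t=r+\gamma Pv_t$ with $v^{\pi_0}\le v_t\le v^{\pi_t}$. In particular, $q_t$ takes values in $[0,1]$.*

*Proof.* For functions on states, write $\mathcal T^\pi v=\langle\pi,r+\gamma Pv\rangle$. Define
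$$v_0=v^{\pi_0},\qquad v_{t+1}=(1-\beta)v_t+\beta(\mathcal T^{\pi_{t+1}})^mv_t .$$
Then (1) gives $q_t=r+\gamma Pv_t$.

The set $V^\pi=\{v:\mathcal T^\pi v\ge v\}$ is closed, convex and invariant under $\mathcal T^\pi$, and its elements satisfy $v\le v^\pi$. We show by induction that $v_t\in V^{\pi_t}$ and $v_t\ge v_0$. This holds at $t=0$.

If it holds at $t$, then $q_t$ takes values in $[0,1]$, and Lemma 3 gives $\mathcal T^{\pi_{t+1}}v_t\ge\mathcal T^{\pi_t}v_t\ge v_t$. Thus $v_t\in V^{\pi_{t+1}}$. It follows that $v_{t+1}\in V^{\pi_{t+1}}$ and $v_{t+1}\ge v_t$. ∎
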